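# The maximal number of positive definite solutions of the matrix equation $X-A^*X^{-p}A=Q\;(p>1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $Q>0$ and $0<p\le 1$, the $n\times n$ matrix equation $X-A^*X^{-p}A=Q$ has exactly one positive definite solution. We ask how many it can have when $p>1$. For every real $p>1$ and $n\ge2$, the maximal number of nondegenerate positive definite solutions is shown to lie between $2^{n^2/48}$ and $2^{3n^2+O(n\log n)}$, uniformly in $p$. The lower bound is reached with $Q=I$, arbitrarily close to equations with a unique solution. The same order of growth holds for $X+A^*X^{-p}A=Q$ with $p>0$, $p\ne1$. For $X-A^*f(X)A=Q$ with $f$ real analytic and $Q$ only Hermitian, a dichotomy is proved: the maximal number of nondegenerate Hermitian solutions is at most $2^n$ if $f$ is fractional linear, and at least $2^{n^2/48}$ $(n\ge 2)$ otherwise.

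*Keywords:* matrix equation; positive definite solution; number of solutions; Schwarzian derivative; fewnomial bound

## 1. Introduction

This paper is about the number of Hermitian positive definite solutions of
$$X-A^*X^{-p}A=Q, \tag{1.1}$$
with an $n\times n$ complex matrix $A$, a positive definite matrix $Q$ and a real exponent $p>0$. Our method also applies to
$$X+A^*X^{-p}A=Q \tag{1.2}$$
and to the general equation
$$X-A^*f(X)A=Q. \tag{1.3}$$
In Eq. (1.3), $f$ is a real analytic function on an open interval $J$, the matrix $Q$ is only assumed Hermitian, and a solution means a Hermitian solution with spectrum in $J$.

For $p=1$, Eqs. (1.1) and (1.2) are Riccati-type equations from control and filtering, and their solution sets are well understood [4, 5]. Eq. (1.1) was studied for $p=2$ in [14], and equations with a general nonlinearity in [11]. For $0<p\le1$, Eq. (1.1) always has a unique positive definite solution [5, 10]; see also [6]. For $p>1$ uniqueness can fail. Li [9] gave a sufficient condition for uniqueness in this case. The same paper obtained a perturbation bound and a condition number under an assumption that makes the linearized operator invertible. For Eq. (1.3) this operator is
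$$\mathbf V W=W-A^*\,\mathrm Df(X)[W]\,A,\qquad W=W^*.$$

We call a solution *nondegenerate* if $\mathbf V$ is invertible. Such a solution is isolated, survives small perturbations of $A$ and $Q$, and has a finite condition number. How many of them can coexist when the conditions of [9] are dropped?

Let $N_p^-(n)$ and $N_p^+(n)$ be the suprema, over all $A$ and all $Q>0$, of the number of nondegenerate positive definite solutions of Eq. (1.1) and Eq. (1.2). We know of no earlier estimate of their growth beyond the cases above. Direct sums of small examples give only exponentially many solutions in $n$. The count $\binom{kn}{n}$ for a generic one-sided polynomial matrix equation of degree $k$ is also exponential in $n$; see Bourgeois [3], who treats some two-sided equations with $n=2$ as well. Armstrong and Hillar [1] proved non-uniqueness and generic finiteness for symmetric word equations in real positive definite matrices.

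We show that the growth is in fact exponential in $n^2$. For $n\ge2$,
$$2^{n^2/48}\le N_p^-(n)\le 2^{3n^2}(2n)^{6n}\qquad(p>1),$$
$$2^{n^2/12}\le N_p^+(n)\le 2^{3n^2}(2n)^{6n}\qquad(p>0,\ p\neq1).$$
Thus $\log N_p^\pm(n)$ is of exact order $n^2$ in these ranges, with constants independent of $p$, although $N_1^-(n)=1$ and $N_1^+(n)\le2^n$. We do not determine the best constants in the exponents.

The proofs borrow three ideas. The weights in Lemma 3.1 are a symmetric form of those with which Strassen [12] degenerated one matrix product into quadratically many independent scalar products (see also [8]). Obtaining real solutions by degeneration to a binomial system is Viro's method, as developed in [13]. The upper bounds rest on Khovanskii's theorem [7]. The step that brings Strassen's degeneration into Eq. (1.1) is Theorem 3.2, where a graded perturbation of the coefficients confines the unknown, to leading order, to a triangular pattern.

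Section 2 collects known lemmas. Section 3 proves a local criterion for the existence of many solutions. It is applied to Eq. (1.1) in Section 4, and to Eqs. (1.2) and (1.3) in Section 5. Section 6 contains the upper bounds, and Section 7 gives examples.

We write $\mathcal H^{n\times n}$ for the real space of Hermitian matrices, $\overline W$ for the entrywise conjugate of $W$, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The symbol $\mathrm D$ denotes the Fréchet derivative. A zero of a map is nondegenerate if the derivative there is invertible. We put $f[x,y]=(f(x)-f(y))/(x-y)$ and $f[x,x]=f'(x)$. The Schwarzian derivative is $\mathcal Sf=f'''/f'-\frac32(f''/f')^2$. Fractional linear functions include the affine and constant ones. Rows and columns of $m\times m$ matrices are indexed by $0,\dots,m-1$.

## 2. Preliminaries

This section recalls the standard facts used below.

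**Lemma 2.1.** *Let $f$ be real analytic on $J$.*

(i) *(See [2, Chapter V].) The map $X\mapsto f(X)$ is real analytic on the Hermitian matrices with spectrum in $J$. If $X=\operatorname{diag}(x_i)$, then $\mathrm Df(X)[W]=(f[x_i,x_j]W_{ij})$. In particular, if $X$ is block diagonal, then $\mathrm Df(X)$ acts on each block of $W$ separately.*

(ii) *If $f'(x)\ne0$, then*
$$\frac{f'(x)\,f[x+s,x+s']}{f[x+s,x]\,f[x,x+s']}=1+\tfrac16\,\mathcal Sf(x)\,ss'+O\big((|s|+|s'|)^3\big).$$

(iii) *If $f$ is not fractional linear, then $f'$, $f''$ and $\mathcal Sf$ are all nonzero outside a discrete subset of $J$.*

Part (ii) follows by substituting $f[x+s,x+s']=f'+\frac12f''\,(s+s')+\frac16f'''\,(s^2+ss'+s'^2)+\cdots$. Part (iii) holds because only fractional linear functions satisfy $\mathcal Sf\equiv0$.

**Lemma 2.2.** *Let $\mathcal U\subseteq\mathcal H^{m\times m}$ be a subspace closed under conjugation, and let $\Omega\subset\mathcal U$ be an open ball centered at $0$. Let $G_\delta:\Omega\to\mathcal U$ be $C^1$ maps with $G_\delta(\overline H)=\overline{G_\delta(H)}$, and let $G_\delta\to G_0$ in $C^1(\Omega)$ as $\delta\to0^+$. If $G_0$ has $N$ nondegenerate real zeros, then $G_\delta$ has at least $N$ such zeros for all small $\delta$.*

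*Proof.* Let $H_0$ be one of the zeros. For small $\delta$, the map $H\mapsto H-\mathrm DG_0(H_0)^{-1}G_\delta(H)$ is a contraction of a fixed small closed ball about $H_0$. So $G_\delta$ has exactly one zero in this ball, and it is nondegenerate. Its conjugate is a zero in the same ball, so it is real. The $N$ balls can be taken disjoint. ∎

**Lemma 2.3** ([7, Chapter I]). *Let $\ell_1,\dots,\ell_k$ be linear forms on $\mathbb R^d$. For $i=1,\dots,d$, let $P_i$ be a real polynomial of degree at most $d_i$ in $\xi\in\mathbb R^d$ and $e^{\ell_1(\xi)},\dots,e^{\ell_k(\xi)}$. Then the system $P_1=\dots=P_d=0$ has at most*
$$2^{k(k-1)/2}\,d_1\cdots d_d\,(1+d_1+\dots+d_d)^k$$
*nondegenerate solutions in $\mathbb R^d$.*

Let $\nu(m)$ be the number of multisets $\{i,j,k\}$ of nonnegative integers with $i+j+k=m-1$. By the classical formula for partitions into at most three parts, $\nu(m)$ is the integer nearest to $(m+2)^2/12$. A square is congruent to $0,1,4$ or $9$ modulo $12$, so $\nu(m)\ge m(m+4)/12$. Hence
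$$\nu(n)\ge\frac{n^2}{12},\qquad \nu(\lfloor n/2\rfloor)\ge\frac{(n-1)(n+7)}{48}\ge\frac{n^2}{48}\quad(n\ge2). \tag{2.1}$$

## 3. A sufficient condition for the existence of many solutions

In this section we construct a quadratic system with $2^{\nu(m)}$ solutions, and then give conditions under which it is a scaling limit of a matrix equation.

Let $\Gamma=\{(i,j):i,j\ge0,\ i+j\le m-1\}$. Let $\mathcal H_\Gamma$ be the space of $m\times m$ Hermitian matrices that vanish outside $\Gamma$. Let $\Pi:\mathcal H^{m\times m}\to\mathcal H_\Gamma$ replace the entries outside $\Gamma$ by zero.

**Lemma 3.1.** *There is a real matrix $T\in\mathcal H_\Gamma$ such that the map $H\mapsto\Pi(H^2)-T$ of $\mathcal H_\Gamma$ into itself has at least $2^{\nu(m)}$ nondegenerate real zeros.*

*Proof.* Put $u_i=i-(m-1)/3$ and $w_{ij}=\frac12(u_i^2+u_j^2)+2u_iu_j$. Then $w_{ij}=w_{ji}$ and
$$w_{ij}+w_{ik}+w_{kj}=(u_i+u_j+u_k)^2=(i+j+k-m+1)^2.$$
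For $\tau>0$ and $(i,j)\in\Gamma$, set $T_{ij}=\tau^{-w_{ij}}$ and $H_{ij}=\tau^{w_{ij}}Z_{ij}$, where $Z\in\mathcal H_\Gamma$. After multiplication by $\tau^{w_{ij}}$, entry $(i,j)$ of the equation $\Pi(H^2)=T$ reads
$$\sum_{k=0}^{m-1}\tau^{(i+j+k-m+1)^2}Z_{ik}Z_{kj}=1.$$
As $\tau\to0$, this system converges coefficientwise to
$$Z_{ik}Z_{kj}=1,\qquad (i,j)\in\Gamma,\quad k=m-1-i-j. \tag{3.1}$$
The positions $(i,k)$ and $(k,j)$ occurring in (3.1) belong to $\Gamma$.

Choose a sign $\pm1$ for each of the $\nu(m)$ multisets, and for $(i,j)\in\Gamma$ let $Z_{ij}$ be the sign of $\{i,j,m-1-i-j\}$. The two factors in (3.1) then belong to the same multiset. This gives $2^{\nu(m)}$ distinct real solutions of (3.1).

Let $\dot Z$ lie in the kernel of the derivative at one of these solutions, and let $i+j+k=m-1$. The linearized equations at the positions $(i,j)$, $(k,i)$ and $(j,k)$ give
$$\dot Z_{ik}+\dot Z_{kj}=0,\qquad \dot Z_{kj}+\dot Z_{ji}=0,\qquad \dot Z_{ji}+\dot Z_{ik}=0.$$
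So all three entries vanish, whether or not the indices are distinct. Thus $\dot Z=0$. By Lemma 2.2, every sufficiently small $\tau$ has the required property. ∎

**Theorem 3.2.** *Let $\Phi(W,E,t)\in\mathcal H^{m\times m}$ be real analytic near the origin of $\mathcal H^{m\times m}\times\mathcal H^{m\times m}\times\mathbb R^m$, with $\Phi(\overline W,\overline E,t)=\overline{\Phi(W,E,t)}$. Suppose that there are nonzero real numbers $\alpha,\beta$ and a symmetric real analytic function $\mu(s,s')$ such that*

(a) *$\Phi(0,0,t)=0$ and $\mathrm D_W\Phi(0,0,t)[W]=(\mu(t_i,t_j)W_{ij})$;*

(b) *$\mu(s,0)\equiv0$ and $\partial_s\partial_{s'}\mu(0,0)\ne0$;*

(c) *$\Phi(W,0,0)=\alpha W^2+O(\|W\|^3)$ and $\Phi(0,E,0)=-\beta E+O(\|E\|^2)$.*

*Then for every $\rho>0$ there are $t$ and a real $E$, both of norm less than $\rho$, such that $\Phi(\cdot,E,t)$ has at least $2^{\nu(m)}$ nondegenerate real zeros of norm less than $\rho$.*

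*Proof.* By (a), (c) and Taylor's formula in $(W,E)$,
$$\Phi(W,E,t)=(\mu(t_i,t_j)W_{ij})+\alpha W^2-\beta E+R(W,E,t),$$
where
$$\|R\|=O\big((\|W\|^2+\|E\|)(\|t\|+\|W\|+\|E\|)\big),\qquad \|\mathrm D_WR\|=O\big(\|t\|\|W\|+\|W\|^2+\|E\|\big).$$
Fix $T$ and $2^{\nu(m)}$ zeros as in Lemma 3.1, and a ball $\Omega\subset\mathcal H^{m\times m}$ centered at $0$ that contains these zeros. For small $\delta>0$ put
$$t_i=\delta^{2(m-i)},\qquad \varepsilon=\delta^{2m+1},\qquad E=\frac{\alpha\varepsilon^2}{\beta}\,T,\qquad W=\varepsilon H\quad(H\in\Omega).$$
Then
$$\frac{\Phi(\varepsilon H,E,t)}{\alpha\varepsilon^2}=(\theta_{ij}H_{ij})+H^2-T+O(\delta^2)\quad\text{in }C^1(\Omega),\qquad \theta_{ij}=\frac{\mu(t_i,t_j)}{\alpha\varepsilon}. \tag{3.2}$$
By (b) and symmetry, $\mu(s,s')=ss'\mu_1(s,s')$ with $\mu_1$ analytic and $\mu_1(0,0)\ne0$. Therefore
$$\theta_{ij}=\alpha^{-1}\mu_1(t_i,t_j)\,\delta^{2(m-i-j)-1}.$$
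As $\delta\to0$, we get $\theta_{ij}\to0$ for $(i,j)\in\Gamma$ and $|\theta_{ij}|\to\infty$ for $(i,j)\notin\Gamma$.

Divide each entry of (3.2) outside $\Gamma$ by the real number $\theta_{ij}=\theta_{ji}$. This changes neither the zeros nor their nondegeneracy. The resulting maps commute with conjugation and converge in $C^1(\Omega)$ to
$$G_0(H)=\big(\Pi(H^2)-T\big)+(H-\Pi H).$$
The chosen zeros are zeros of $G_0$. They are nondegenerate: the second summand forces a kernel vector of $\mathrm DG_0$ to lie in $\mathcal H_\Gamma$, and then Lemma 3.1 forces it to vanish. Lemma 2.2 gives $2^{\nu(m)}$ nondegenerate real zeros for small $\delta$. Finally, $t$, $E$ and $\varepsilon H$ tend to zero with $\delta$. ∎

## 4. Lower bound for $X-A^*X^{-p}A=Q\;(p>1)$

The scalar version of Eq. (1.1) has no double root, so Theorem 3.2 cannot be applied to a perturbation of it. We use two blocks instead, and start with a reduction lemma.

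**Lemma 4.1.** *In Eq. (1.3), let*
$$A=\begin{pmatrix}0&C\\B&0\end{pmatrix},\qquad Q=\begin{pmatrix}Q_1&0\\0&Q_2\end{pmatrix}$$
*with $m\times m$ blocks. Let $X_1$ be a nondegenerate solution of*
$$X_1-B^*f\big(Q_2+C^*f(X_1)C\big)B=Q_1, \tag{4.1}$$
*and put $X_2=Q_2+C^*f(X_1)C$. Then $X=\operatorname{diag}(X_1,X_2)$ solves Eq. (1.3).*

*Furthermore, let $x_0,y_0\in J$ and $b_0,c_0\in\mathbb R$ satisfy $|b_0c_0f[x_0,y_0]|\ne1$. There is a neighborhood of $(x_0I,y_0I,b_0I,c_0I)$ such that $X$ is nondegenerate whenever $(X_1,X_2,B,C)$ lies in it.*

*Proof.* The first claim follows from $A^*f(X)A=\operatorname{diag}(B^*f(X_2)B,\ C^*f(X_1)C)$.

By Lemma 2.1(i), $\mathbf V$ preserves both the block diagonal and the block off-diagonal Hermitian matrices. If $\operatorname{diag}(W_1,W_2)$ is in its kernel, then $W_2=C^*\mathrm Df(X_1)[W_1]C$, and $W_1$ is in the kernel of the linearization of (4.1). Hence $W_1=W_2=0$.

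At the point $(x_0I,y_0I,b_0I,c_0I)$, the operator $\mathbf V$ acts on the upper right block $Z$ by $Z\mapsto Z-\gamma Z^*$, where $\gamma=b_0c_0f[x_0,y_0]$. This real linear map has eigenvalues $1\pm\gamma\ne0$. By continuity, the off-diagonal part of $\mathbf V$ is invertible near that point. ∎

For $p>1$ put
$$z=\frac p{p-1},\qquad \kappa_p=(z-1)z^p=\frac{p^p}{(p-1)^{p+1}},\qquad P_{2m}=\begin{pmatrix}0&I_m\\I_m&0\end{pmatrix},\qquad P_{2m+1}=\operatorname{diag}(P_{2m},1).$$
Note that $1-1/z=1/p$ and $p\kappa_p=z^{p+1}$.

**Theorem 4.2.** *Let $p>1$, $n\ge2$, $m=\lfloor n/2\rfloor$ and $\rho>0$. There is a real matrix $A$ with $\|A-\sqrt{\kappa_p}\,P_n\|<\rho$ such that*
$$X-A^*X^{-p}A=I$$
*has at least $2^{\nu(m)}$ nondegenerate real positive definite solutions with $\|X-zI\|<\rho$. In particular, $N_p^-(n)\ge2^{n^2/48}$.*

*Proof.* Let $f(x)=x^{-p}$, and for $\theta\in\mathbb R$ and $x,y>1$ define
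$$\sigma(\theta)=\frac{\sinh(p\theta/2)}{p\sinh(\theta/2)}=1+\frac{p^2-1}{24}\theta^2+O(\theta^4),\qquad r(x,y)=p\sqrt{(1-1/x)(1-1/y)}.$$
The function $\sigma$ is even and analytic, and $\sigma(\theta)>1$ for $\theta\ne0$ because $p>1$. Direct computation gives
$$f[x,x']=-p\,(xx')^{-(p+1)/2}\,\sigma\big(\log(x/x')\big). \tag{4.2}$$

*Step 1: a curve of scalar data.* We have $r(z,z)=1$, and $r$ has positive partial derivatives. So we can fix $x_0>z>y_0>1$, as close to $z$ as we wish, with $r(x_0,y_0)=1$. Since $\sigma'(0)=0$, the implicit function theorem gives an analytic function $\eta(s)$ with $\eta(0)=0$ and
$$r\big(x(s),y(s)\big)\,\sigma(s)\,\sigma(\eta(s))=1,\qquad\text{where } x(s)=x_0e^s,\quad y(s)=y_0e^{\eta(s)}. \tag{4.3}$$
Define $b(s),c(s)>0$ by $b^2=(x-1)y^p$ and $c^2=(y-1)x^p$. Then, for all small $s$,
$$x=1+b^2y^{-p},\qquad y=1+c^2x^{-p},\qquad p\,bc\,(xy)^{-(p+1)/2}=r(x,y). \tag{4.4}$$
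Write $b_0=b(0)$ and $c_0=c(0)$. For small $t\in\mathbb R^m$, let $X_t,B_t,C_t$ be the diagonal matrices with entries $x(t_i),b(t_i),c(t_i)$. Define
$$\Phi(W,E,t)=X_t+W-I-(B_t+E)\big(I+C_t(X_t+W)^{-p}C_t\big)^{-p}(B_t+E).$$
This map is analytic near the origin and commutes with conjugation.

*Step 2: conditions (a) and (b).* By (4.4), $\Phi(0,0,t)=0$. Applying Lemma 2.1(i) twice gives (a) with
$$\mu(s,s')=1-b(s)c(s)\,b(s')c(s')\,f[x(s),x(s')]\,f[y(s),y(s')].$$
By (4.2)–(4.4),
$$\mu(s,s')=1-\frac{\sigma(s-s')}{\sigma(s)\,\sigma(s')}\cdot\frac{\sigma(\eta(s)-\eta(s'))}{\sigma(\eta(s))\,\sigma(\eta(s'))}.$$
Hence $\mu(s,0)\equiv0$, and the expansion of $\sigma$ gives
$$\partial_s\partial_{s'}\mu(0,0)=\frac{p^2-1}{12}\big(1+\eta'(0)^2\big)\ne0. \tag{4.5}$$

*Step 3: condition (c).* We have $\Phi(0,E,0)=(x_0-1)I-y_0^{-p}(b_0I+E)^2$, so $\beta=2b_0y_0^{-p}\neq0$. Also $\Phi(W,0,0)=\varphi(x_0I+W)$, where
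$$\varphi(x)=x-1-b_0^2(1+c_0^2x^{-p})^{-p}.$$
Here $\varphi(x_0)=0$ and $\varphi'(x_0)=\mu(0,0)=0$. Put $h(x)=x+c_0^2x^{1-p}$, so that $1-\varphi'=p^2b_0^2c_0^2\,h^{-p-1}$. By (4.4), $h(x_0)=x_0y_0$ and $h'(x_0)=(p-1)(z-y_0)$. Logarithmic differentiation now yields
$$\alpha=\frac{\varphi''(x_0)}2=\frac{(p+1)\,h'(x_0)}{2h(x_0)}=\frac{(p^2-1)(z-y_0)}{2x_0y_0}\ne0. \tag{4.6}$$

*Step 4: even $n$.* Theorem 3.2 gives arbitrarily small $t$ and real $E$, together with $2^{\nu(m)}$ arbitrarily small nondegenerate real zeros $W$. Each $X_1=X_t+W$ is a nondegenerate solution of (4.1) with $B=B_t+E$, $C=C_t$ and $Q_1=Q_2=I$. By (4.2) and (4.4),
$$|b_0c_0f[x_0,y_0]|=\sigma\big(\log(x_0/y_0)\big)>1.$$
So Lemma 4.1 gives $2^{\nu(m)}$ nondegenerate real positive definite solutions of order $2m$.

*Step 5: odd $n$.* Replace $A$ by $\operatorname{diag}(A,\sqrt{\kappa_p})$ and each solution $X$ by $\operatorname{diag}(X,z)$. These are solutions because $z-\kappa_pz^{-p}=1$. The new operator $\mathbf V$ is the direct sum of the old one and an operator on the last column $(u,v,w)\in\mathbb C^m\times\mathbb C^m\times\mathbb R$. At $W=E=0$, $t=0$, the latter is
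$$(u,v,w)\mapsto\big(u-\sqrt{\kappa_p}\,b_0f[y_0,z]\,v,\ \ v-\sqrt{\kappa_p}\,c_0f[x_0,z]\,u,\ \ 2w\big).$$
It is invertible, since
$$\kappa_p\,b_0c_0\,f[x_0,z]\,f[y_0,z]=\sigma\big(\log(x_0/z)\big)\,\sigma\big(\log(y_0/z)\big)>1.$$
It therefore remains invertible for small $W,E,t$.

Finally, $b_0,c_0\to\sqrt{\kappa_p}$ as $x_0,y_0\to z$. Choosing first $x_0,y_0$ close to $z$ and then $W,E,t$ small gives the two norm estimates. The last assertion follows from (2.1). ∎

**Remark 1.** The examples accumulate at the boundary of the uniqueness region of [9, Theorem 3.2]. For $Q=I$ and $A^*A=\kappa I$ with $\kappa>0$, the hypothesis of that theorem is equivalent to
$$\kappa<\kappa_p\quad\text{and}\quad p(1-u)(u+1/p)^p<1,\qquad u=(p\kappa)^{-1/(p+1)}.$$
The second inequality is clear for $u\ge1$. For $u<1$ it follows from the weighted arithmetic–geometric mean inequality, whose equality case is $\kappa=\kappa_p$. So the solution is unique for $A=\sqrt\kappa\,P_n$ whenever $\kappa<\kappa_p$, while every neighborhood of $\sqrt{\kappa_p}\,P_n$ contains a matrix $A$ with at least $2^{n^2/48}$ solutions.

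**Remark 2.** Nondegenerate solutions persist, so the lower bound holds on a nonempty open set of complex data $(A,Q)$. All solutions of Eq. (1.1) satisfy
$$Q\le X\le Q+\lambda_{\min}(Q)^{-p}A^*A, \tag{4.7}$$
so they form a compact set. By Sard's theorem, for each $A$ and almost every $Q$ they are all nondegenerate, and hence finite in number.

## 5. A dichotomy for $X-A^*f(X)A=Q$

In this section we show that the fractional linear functions are the only real analytic functions for which the number of nondegenerate solutions grows at most exponentially in $n$. Recall that $Q$ need not be positive definite in Eq. (1.3).

**Lemma 5.1.** *Let $g$ be real analytic near $x_0$, with $g'(x_0)>0$, $g''(x_0)\ne0$ and $\mathcal Sg(x_0)\ne0$. For all $m\ge1$ and $\rho>0$, there are a real diagonal $B$ with $\|B-g'(x_0)^{-1/2}I\|<\rho$ and a real symmetric $Q_1$, both of order $m$, such that $X-Bg(X)B=Q_1$ has at least $2^{\nu(m)}$ nondegenerate real solutions with $\|X-x_0I\|<\rho$.*

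*Proof.* Put $b(s)=\sqrt{g'(x_0)}/g[x_0+s,x_0]$, $B_t=\operatorname{diag}(b(t_i))$, $X_t=\operatorname{diag}(x_0+t_i)$ and
$$\Phi(W,E,t)=W-B_t\big(g(X_t+W)-g(X_t)\big)B_t-E.$$
Condition (a) of Theorem 3.2 holds with
$$\mu(s,s')=1-\frac{g'(x_0)\,g[x_0+s,x_0+s']}{g[x_0+s,x_0]\,g[x_0,x_0+s']}.$$
Clearly $\mu(s,0)\equiv0$, and Lemma 2.1(ii) gives $\partial_s\partial_{s'}\mu(0,0)=-\mathcal Sg(x_0)/6\neq0$. Condition (c) holds with $\alpha=-g''(x_0)/(2g'(x_0))$ and $\beta=1$. Apply Theorem 3.2, and take $B=B_t$, $Q_1=X_t-B_tg(X_t)B_t+E$ and $X=X_t+W$. ∎

Part (i) of the next theorem is essentially known from the theory of the case $p=1$ [4, 5]. We include the factorization argument for completeness.

**Theorem 5.2.** *Let $f$ be real analytic on an open interval $J$, and let $n\ge2$.*

(i) *If $f$ is fractional linear, then Eq. (1.3) has at most $2^n$ nondegenerate solutions for every $A$ and every Hermitian $Q$.*

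(ii) *Otherwise there are a real $A$ and a real symmetric $Q$ for which it has at least $2^{n^2/48}$ nondegenerate real solutions. If moreover $f'>0$ at some point of $J$, this number can be raised to $2^{n^2/12}$, with $A$ diagonal.*

*Proof.* (i) If $f$ is affine, the equation is linear and has at most one nondegenerate solution. Otherwise, shifting $X$, scaling $A$ and changing $Q$ bring the equation to the form
$$X+\epsilon A^*X^{-1}A=Q,\qquad\epsilon=\pm1,$$
with $X$ Hermitian and invertible. Put $M=X^{-1}A$, and let $\Lambda$ be the set of nonzero eigenvalues of $M$. Then $\mathbf VW=W-\epsilon M^*WM$. So $X$ is nondegenerate if and only if
$$\epsilon\bar\lambda\lambda'\ne1\qquad\text{for all }\lambda,\lambda'\in\Lambda. \tag{5.1}$$
We also have
$$(I-\epsilon\zeta M^*)\,X\,(\zeta I-M)=\zeta Q-A-\epsilon\zeta^2A^*.$$
Thus the nonzero roots of the determinant of the right side, which does not involve $X$, form the set $\Lambda\cup\{\epsilon/\bar\lambda:\lambda\in\Lambda\}$. For a nondegenerate solution, (5.1) shows that this set consists of at most $n$ pairs $\{\lambda,\epsilon/\bar\lambda\}$, and that $\Lambda$ contains exactly one member of each. There are therefore at most $2^n$ possibilities for $\Lambda$.

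Any two solutions satisfy $X-X'=\epsilon M^*(X-X')M'$. If they are nondegenerate and have the same $\Lambda$, then by (5.1) this Stein equation has only the zero solution. Hence $X=X'$.

(ii) If $f'>0$ somewhere, Lemma 2.1(iii) provides a point at which Lemma 5.1 applies with $g=f$ and $m=n$. The claim follows from (2.1).

Otherwise, choose $x_0$ with $f'(x_0)<0$, $f''(x_0)\ne0$ and $\mathcal Sf(x_0)\ne0$. By Lemma 2.1(ii) with $s=s'$, there is $y_0$ near $x_0$ with $f'(y_0)<0$ and $f[x_0,y_0]^2\ne f'(x_0)f'(y_0)$. For small $c_0>0$ put
$$g(x)=f\big(y_0+c_0^2(f(x)-f(x_0))\big).$$
As $c_0\to0$, we have $c_0^{-2}g^{(k)}(x_0)\to f'(y_0)f^{(k)}(x_0)$ for $k=1,2,3$. So we can fix $c_0$ such that $g$ satisfies the hypotheses of Lemma 5.1. Apply that lemma with $m=\lfloor n/2\rfloor$. Its solutions solve (4.1) with $C=c_0I$ and $Q_2=(y_0-c_0^2f(x_0))I$. For $b_0=g'(x_0)^{-1/2}$,
$$\big(b_0c_0f[x_0,y_0]\big)^2=\frac{f[x_0,y_0]^2}{f'(x_0)f'(y_0)}\ne1.$$
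Lemma 4.1 now gives $2^{\nu(m)}$ nondegenerate real solutions of order $2m$. For odd $n$, append a diagonal entry $0$ to $A$, and a diagonal entry $x_0$ to $Q$ and to each solution. Then $\mathbf V$ is the identity on the new row and column. The bound follows from (2.1). ∎

**Corollary 5.3.** *If $p>0$, $p\ne1$ and $n\ge2$, then $N_p^+(n)\ge2^{n^2/12}$. In contrast, $N_1^+(n)\le2^n$.*

*Proof.* The function $f(x)=-x^{-p}$ has positive derivative on $(0,\infty)$ and is fractional linear only for $p=1$. The matrix $Q=X+A^*X^{-p}A$ given by Theorem 5.2(ii) is automatically positive definite. ∎

## 6. Upper bounds for $X\pm A^*X^{-p}A=Q\;(p>0)$

Here we show that the order $n^2$ in the exponent cannot be exceeded. The reason is that the power function enters only through the $n$ eigenvalues of $X$, while the other $n^2-n$ equations can be made quadratic.

**Theorem 6.1.** *For all $p>0$ and $n\geq1$,*
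$$N_p^\pm(n)\le2^{3n^2}(2n)^{6n}.$$
*If $p=a/b$ with positive integers $a,b$, then also $N_p^\pm(n)\le2^{n^2}\big((a+1)b^2n^2\big)^n$.*

*Proof.* Write the equation as $X=Q+\epsilon A^*X^{-p}A$ with $\epsilon=\pm1$, and put $f(x)=x^{-p}$. Let $X_1,\dots,X_N$ be distinct nondegenerate solutions. By the inverse function theorem, each depends on $Q$ through a local diffeomorphism. Matrices with simple spectrum form an open dense set. After a small change of $Q$, we may therefore assume that every $X_l$ has simple spectrum.

Each space $\mathcal R_l=\{X_lE-EX_l:E\in\mathcal H^{n\times n}\}$ then has real dimension $n^2-n$. Choose a real linear map $\pi$ from the skew-Hermitian matrices to $\mathbb R^{n^2-n}$ that is injective on every $\mathcal R_l$; a generic map will do. Take $Y\in\mathcal H^{n\times n}$ and $s\in\mathbb R^n$ as unknowns, and abbreviate
$$X=Q+\epsilon A^*YA,\qquad\lambda_i=e^{s_i},\qquad\omega_i=e^{-ps_i}.$$
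Consider the following $n^2+n$ equations in $n^2+n$ real unknowns:
$$\pi(XY-YX)=0,\qquad \operatorname{tr}X^k=\sum_i\lambda_i^k,\qquad \operatorname{tr}(X^{k-1}Y)=\sum_i\lambda_i^{k-1}\omega_i\qquad(1\le k\le n). \tag{6.1}$$
Each $X_l$ gives a solution, with $Y=X_l^{-p}$ and with $s$ the vector of logarithms of the ordered eigenvalues of $X_l$. These $N$ solutions are distinct. We claim that they are nondegenerate.

Let $(\dot Y,\dot s)$ be in the kernel of the linearization at the $l$-th solution, and put $\dot X=\epsilon A^*\dot YA$. For small real $\theta$, the matrix $X_l+\theta\dot X$, its $(-p)$-th power and the logarithms $s(\theta)$ of its eigenvalues satisfy the relations (6.1) in place of $X$, $Y$ and $s$. Differentiate these relations at $\theta=0$ and subtract them from the linearized equations. With $E=\dot Y-\mathrm Df(X_l)[\dot X]$ and $v=\dot s-s'(0)$, we obtain
$$\pi(X_lE-EX_l)=0,\qquad\sum_i\lambda_i^kv_i=0,\qquad\operatorname{tr}(X_l^{k-1}E)=(k-1-p)\sum_i\lambda_i^{k-1-p}v_i$$
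for $1\le k\le n$. The first equation shows that $E$ commutes with $X_l$, so $E$ is diagonal in an eigenbasis of $X_l$. The $\lambda_i$ are positive and distinct. Hence the second group is a Vandermonde system giving $v=0$, and the third then gives $E=0$. It follows that $\mathbf V\dot X=0$. Thus $\dot X=0$, and so $\dot Y=0$ and $\dot s=0$. This proves the claim.

The system (6.1) involves $2n$ exponentials. It has $n^2-n$ equations of degree at most $2$, and two of degree at most $k$ for each $k=1,\dots,n$. Lemma 2.3 yields
$$N\le2^{n(2n-1)}\,2^{n^2-n}\,(n!)^2\,(3n^2-n+1)^{2n}\le2^{3n^2}(2n)^{6n}.$$

If $p=a/b$, use $\xi_i=e^{s_i/b}$ and $\omega_i$ as unknowns in place of $s_i$. Put $\lambda_i=\xi_i^b$ and add the equations $\omega_i\xi_i^a=1$. The system becomes polynomial, and the $N$ solutions remain nondegenerate. Bézout's inequality gives $N\le2^{n^2-n}(b^nn!)^2(a+1)^n$, which implies the second bound. ∎

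For Eq. (1.1), counting degenerate solutions and continua as well does not change the order.

**Theorem 6.2.** *For all $p>0$, $A$ and $Q>0$, the set of positive definite solutions of Eq. (1.1) has at most $144^{n^2}(6n)^{4n}$ connected components.*

*Proof.* Let $d=2n^2+n$. For $\xi=(U,s)\in\mathbb C^{n\times n}\times\mathbb R^n\cong\mathbb R^d$, put $L=\operatorname{diag}(e^{s_i})$ and
$$F(\xi)=\|U^*U-I\|_F^2+\|ULU^*-A^*UL^{-p}U^*A-Q\|_F^2.$$
The zero set of $F$ is compact by (4.7), and $\xi\mapsto ULU^*$ maps it continuously onto the solution set. Suppose that the solution set has at least $N$ components. Then the zero set is a disjoint union of $N$ nonempty compact sets. Enclose these in bounded open sets with disjoint closures. Then $F>0$ on the boundaries of the open sets.

For every sufficiently small $v\in\mathbb R^d$, the function $F(\xi)-v^T\xi$ thus has a local minimum in each of the $N$ open sets. By Sard's theorem, we may take $v$ to be a regular value of $\nabla F$. Then the system $\nabla F=v$ has at least $N$ nondegenerate solutions. Its equations have degree at most $6$ in the real coordinates of $U$ and the $2n$ exponentials $e^{s_i},e^{-ps_i}$. By Lemma 2.3,
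$$N\le2^{n(2n-1)}\,6^d\,(6d+1)^{2n}=144^{n^2}\,3^n\,(12n^2+6n+1)^{2n}\le144^{n^2}(6n)^{4n}.\qquad∎$$

## 7. Examples

We close with three examples, all in exact arithmetic.

**Example 7.1.** For $m=4$, the multisets are $\{0,0,3\}$, $\{0,1,2\}$ and $\{1,1,1\}$. The corresponding eight solutions of (3.1) are
$$Z=\begin{pmatrix}a&b&b&a\\b&c&b&0\\b&b&0&0\\a&0&0&0\end{pmatrix},\qquad a,b,c\in\{-1,1\}.$$
For general $m$, each sign controls at most six entries, which is why the number of independent signs is quadratic in $m$.

**Example 7.2.** Consider $X-A^*X^{-2}A=I$, for which $z=2$ and $\kappa_2=4$. If closeness to $2P_n$ is not required, the proof of Theorem 4.2 can be run with
$$x_0=3,\qquad y_0=\frac85,\qquad b_0^2=\frac{128}{25},\qquad c_0^2=\frac{27}5.$$
Then
$$\varphi(x)=x-1-\frac{128x^4}{(5x^2+27)^2}=\frac{(x-3)^2(25x^3-3x^2+27x-81)}{(5x^2+27)^2}.$$
This gives $\alpha=1/8$, in agreement with (4.6). Further, $\eta'(0)=-3/10$, the quantity (4.5) equals $109/400$, and $(b_0c_0f[x_0,y_0])^2=529/480\ne1$. So for every $m$ there are real matrices $A$, arbitrarily close to
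$$\begin{pmatrix}0&\sqrt{27/5}\;I_m\\ \sqrt{128/25}\;I_m&0\end{pmatrix},$$
for which the equation has at least $2^{\nu(m)}$ nondegenerate positive definite solutions.

**Example 7.3.** Table 1 compares the exponents $\nu(n/2)$ and $\nu(n)$ given by our constructions with the bounds for $p=1$.

*Table 1. Bounds for $\log_2N_p^\pm(n)$ with different values of $n$.*

| $n$ | 12 | 24 | 48 | 96 |
|---|---|---|---|---|
| Eq. (1.1), $p=1$ | $0$ | $0$ | $0$ | $0$ |
| Eq. (1.1), $p>1$ | $\ge5$ | $\ge16$ | $\ge56$ | $\ge208$ |
| Eq. (1.2), $p=1$ | $\le12$ | $\le24$ | $\le48$ | $\le96$ |
| Eq. (1.2), $p>0$, $p\ne1$ | $\ge16$ | $\ge56$ | $\ge208$ | $\ge800$ |

These are worst-case figures, obtained from strongly graded perturbations. We make no claim about the number of solutions for typical data.
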